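# How far from submodular is quantum channel coding?

Claude

*Autonomous unpublished manuscript*

## Contents

1. Distance to submodularity
2. Gaussian concentration for submodular functions
3. The distance in dimension $d$
4. Several uses of a channel

# 1 Distance to submodularity

Choosing the best code for one use of a classical channel is a submodular maximization problem [3]. For classical-quantum channels, the objective is no longer submodular [8, 9]. We ask whether it is at least within a moderate factor of *some* submodular function, which could be maximized in its place.

The answer is no. In dimension $d$, the worst factor is $(1+o(1))\,d/\ln d$, while a trivial function already achieves $d$. The proof rests on a Gaussian concentration inequality for arbitrary nondecreasing submodular functions.

## 1.1 Definitions and easy properties

Let $\mathbb K$ be $\mathbb R$ or $\mathbb C$, with $\beta=1$ or $\beta=2$ respectively. A *channel* on $\mathbb K^d$ is a finite family $W=(W_x)_{x\in X}$ of $d\times d$ density matrices with entries in $\mathbb K$.

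**Definition 1.1** (Channel Coding Function [8, 9]). We set $f_W(\emptyset)=0$. For nonempty $S\subseteq X$, we set

$$f_W(S):=\max\Big\{\sum_{x\in S}\mathrm{Tr}(\Lambda_xW_x):\Lambda_x\succcurlyeq0,\ \sum_{x\in S}\Lambda_x=\mathbb 1\Big\}=\min\{\mathrm{Tr}\,\rho:\rho\succcurlyeq W_x\ \forall x\in S\}.\tag{1}$$

The two programs are dual to each other, and they have real optimal solutions when $W$ is real. The function $f_W$ is nondecreasing, with values in $[1,d]$ on nonempty sets. The best success probability for $k$ messages is $\frac1k\max_{|S|\le k}f_W(S)$.

A set function $g$ is *submodular* if $g(A\cup B)+g(A\cap B)\le g(A)+g(B)$ for all $A,B$. It is a *polymatroid function* if it is also nondecreasing and $g(\emptyset)=0$. We write

$$g_B(A)=g(A|B):=g(A\cup B)-g(B).$$

If $g$ is a polymatroid function, then so is $g_B$, and $g(A|B)$ is nonincreasing in $B$.

**Definition 1.2** (Distance to Submodularity). $D(W)$ is the least $D\ge1$ for which some submodular $g:2^X\to\mathbb R$ satisfies

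$$g(S)\le f_W(S)\le D\,g(S)\qquad\forall S\subseteq X.\tag{2}$$

The function $g$ may depend on $W$ in any way, and it need not be efficiently computable.

**Property 1.3** (Easy properties).

(1) $D(W)\le d$.

(2) In (2), $g$ can be taken to be a polymatroid function.

*Proof.* For (1), take $g(S)=\min(|S|,1)$. For (2), replace $g$ by $S\mapsto\min_{T\supseteq S}g(T)$. This function is nondecreasing, and it still satisfies (2) because $f_W$ is nondecreasing. Its submodularity follows from that of $g$, applied to the minimizers for $A$ and for $B$. □

*Remark.* By [12], running the greedy algorithm on such a $g$ gives a code whose success probability is at least $(1-1/e)/D$ times the optimum.

## 1.2 Earlier work and results

The counterexamples of Fawzi, Seif and Szilágyi [8], Fermé [9] and Weiner [15] show that $D(W)>1$ is possible, even for four qubit states. Fermé also shows that $f_W$ is submodular for real pure qubit states, and discusses additive and weak relaxations of submodularity. We know of no earlier lower bound on $D(W)$ that grows with the size of the channel.

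Two upper bounds follow from earlier work.

- The function $f_W$ is fractionally subadditive [9], so $D(W)=O(\sqrt{|X|})$ by [2].
- The simulation theorem of Kotowski and Oszmaniec [10], combined with the models for projective measurements in [1, 16], gives $D(W)\le(50+o(1))\,d/\ln d$.

In the second bound, $g$ comes from measuring the output in a fixed way. Such functions form a small part of the submodular functions, which also include ranks, entropies and log-determinants. Our main result says that this extra freedom gains nothing in the worst case, not even in the leading constant.

**Theorem 1.4** (Distance in dimension $d$). As $d\to\infty$,

$$\sup_WD(W)=\Big(1+O\big((\ln d)^{-1/3}\big)\Big)\frac{\beta d}{2\ln d},$$

where $W$ ranges over the channels on $\mathbb K^d$ with any finite number of inputs. The lower bound holds for every pure-state channel whose vectors form a $(2d)^{-1/2}$-net of the unit sphere. The upper bound is achieved for every channel by the uniform rank-one measurement.

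Nets are exponentially large. Our second result gives examples of polynomial size. It also shows that any noncommutativity leads to an exponential gap, once mixtures and repeated uses are allowed.

**Theorem 1.5** (Several uses).

(1) For all channels, $D(W\otimes W')\ge D(W)D(W')$.

(2) For every $\epsilon>0$, there is a constant $C$ such that, for infinitely many $d$, some pure-state channel on $\mathbb R^d$ with at most $d^C$ inputs has $D(W)\ge d^{1-\epsilon}$.

(3) Let $\sigma_0,\sigma_1$ be density matrices that do not commute. There are a channel $W$, whose outputs are mixtures of $\sigma_0$ and $\sigma_1$, and a constant $c>1$ such that $D(W)=1$ and $D(W^{\otimes m})\ge c^{\lfloor m/2\rfloor}$ for all $m$.

*Remark.* These theorems concern submodular substitutes for $f_W$. They do not say that the greedy algorithm fails when it is run on $f_W$ itself. Item (2) shows that $D(W)$ can be a fixed positive power of $|X|$, but we do not determine the best power.

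# 2 Gaussian concentration for submodular functions

In this section, $g$ is a polymatroid function on a finite set $X$, and $F_x:\mathbb R^n\to\mathbb R$ is a $1$-Lipschitz function for each $x\in X$. We define

$$A_s(z):=\{x\in X:F_x(z)\ge s\}.$$

**Theorem 2.1** (Submodular concentration). Let $G,G_1,\dots,G_j$ be independent standard Gaussian vectors in $\mathbb R^n$, and let $U_j:=A_0(G_1)\cup\dots\cup A_0(G_j)$. For all $s\ge0$,

$$\mathbb E\,g\big(A_s(G)\,\big|\,U_j\big)\le2\exp\Big(-\frac12\Big(\frac{js}{j+1}\Big)^2\Big)\ \mathbb E\,g\big(A_0(G)\big).\tag{3}$$

*Remark.* When $|X|=1$, this is a form of the usual Gaussian concentration inequality, and $F(z)=z_1$ shows that the constant $\frac12$ cannot be increased. The statement differs from the concentration results of [14], which concern the value of a set function on a set with independently drawn elements.

The proof uses the interpolation of Maurey and Pisier [13]. A single interpolation loses a factor $\pi^2/4$ in the exponent, which would spoil the constant in Theorem 1.4. We recover this factor by interpolating repeatedly, conditioning $g$ on one more sample each time.

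## 2.1 The Lovász extension along a path

**Definition 2.2** (Lovász Extension and Greedy Weights [6, 11]). For $v\in\mathbb R_+^X$, let

$$\hat g(v):=\int_0^\infty g(\{x:v_x>\ell\})\,d\ell.$$

Fix a total order on $X$. We say that $y$ *precedes* $x$ in $v$ if $v_y>v_x$, or if $v_y=v_x$ and $y<x$. The greedy weights are

$$w_x(v):=g\big(\{x\}\,\big|\,\{y:y\text{ precedes }x\text{ in }v\}\big)\ge0.$$

By submodularity, $\sum_{x\in S}w_x(v)\le g(S)$ for every $S$, with equality when $S=\{x:v_x>\ell\}$. Integrating over $\ell$ gives the classical inequality

$$\sum_xw_x(v)\,u_x\le\hat g(u)\quad\forall u\in\mathbb R_+^X,\qquad\text{with equality for }u=v.\tag{4}$$

In particular, $\hat g$ is a maximum of finitely many linear functions, so it is Lipschitz.

**Lemma 2.3.** Let $v:[t_0,t_1]\to\mathbb R_+^X$ be Lipschitz, and let $B$ contain the support of $v(t_0)$. Then

$$\widehat{g_B}(v(t_1))\le\int_{t_0}^{t_1}\sum_xw_x(v(t))\,\big(v_x'(t)\big)_+\,dt.$$

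*Proof.* Let $m_x(t):=\max_{[t_0,t]}v_x$, which is Lipschitz. Take an interior point $t$ at which $v$, $m$ and $\hat g\circ m$ are differentiable. Almost every $t$ is such a point. By (4), the function $t'\mapsto\hat g(m(t'))-\sum_xw_x(m(t))\,m_x(t')$ has a minimum at $t$, so

$$(\hat g\circ m)'(t)=\sum_xw_x(m(t))\,m_x'(t).$$

There are two cases for each $x$.

- If $m_x(t)>v_x(t)$, then $m_x$ is locally constant, so $m_x'(t)=0$.
- If $m_x(t)=v_x(t)$, then $m_x-v_x$ has a minimum at $t$, so $v_x'(t)=m_x'(t)\ge0$. Since $m\ge v$, every element that precedes $x$ in $v(t)$ also precedes it in $m(t)$. Hence $w_x(m(t))\le w_x(v(t))$.

The integral in the statement is therefore at least

$$\hat g(m(t_1))-\hat g(v(t_0))\ge\int_0^\infty g\big(\{v(t_1)>\ell\}\,\big|\,\{v(t_0)>\ell\}\big)\,d\ell\ge\widehat{g_B}(v(t_1)).$$

The last step uses $\{v(t_0)>\ell\}\subseteq B$. □

## 2.2 Improving the exponent

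Let $H_x:=\max(F_x,0)$. For $a\ge0$, define $V^a(z)\in\mathbb R_+^X$ by

$$V^a(z)_x:=e^{a^2H_x(z)^2/2}-1.$$

**Lemma 2.4.** Let $0\le a<1$ and $a^*:=1/(2-a)$. If $G,G'$ are independent standard Gaussian vectors, then

$$\mathbb E\,\widehat{g_{A_0(G')}}\big(V^{a^*}(G)\big)\le\frac12\,\mathbb E\,\hat g\big(V^a(G)\big)+\frac12\,\mathbb E\,g\big(A_0(G)\big).$$

*Proof.* For $0<t\le\pi/2$, let $\lambda(t):=a/\sin(at)$ and $\kappa(t):=a\cot(at)$. When $a=0$, both are read as $1/t$. These functions are positive and satisfy

$$\lambda'=-\lambda\kappa,\qquad\kappa'=-\lambda^2,\qquad\lambda^2=a^2+\kappa^2.\tag{5}$$

We also have $\lambda(\pi/2)\ge a^*$. This is clear for $a=0$. For $a>0$, concavity of the sine gives

$$1-\sin\frac{\pi a}2=2\sin^2\frac{\pi(1-a)}4\ge(1-a)^2,$$

that is, $\sin(\pi a/2)\le a(2-a)$.

Now define

$$G_t:=G\sin t+G'\cos t,\qquad\dot G_t:=G\cos t-G'\sin t,\qquad v(t):=V^{\lambda(t)}(G_t).$$

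For each $t$, the vectors $G_t$ and $\dot G_t$ are independent standard Gaussians. The vectors $v(t)$ and $H(G_t)$ order $X$ in the same way.

For fixed $G,G'$, continuity of the $F_x$ shows that the support of $v(t_0)$ lies in $A_0(G')$ for all small $t_0>0$. Applying Lemma 2.3 on $[t_0,\pi/2]$ and using $v(\pi/2)\ge V^{a^*}(G)$, we get

$$\widehat{g_{A_0(G')}}\big(V^{a^*}(G)\big)\le\int_0^{\pi/2}\sum_xw_x(H(G_t))\,\big(v_x'(t)\big)_+\,dt.\tag{6}$$

Fix $t$. By Rademacher's theorem, $H_x$ is almost surely differentiable at $G_t$. Writing $h=H_x(G_t)$ and using (5),

$$v_x'(t)=\lambda^2h\,e^{\lambda^2h^2/2}\Big(\langle\nabla H_x(G_t),\dot G_t\rangle-\kappa h\Big).$$

Given $G_t$, the scalar product is a centered Gaussian variable of variance at most $1$. Let $\xi$ be a standard real Gaussian variable and let $\Psi(y):=\mathbb E(\xi-y)_+$. Since $G_t$ has the law of $G$, Tonelli's theorem bounds the expectation of (6) by

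$$\mathbb E\sum_xw_x(H(G))\,I(H_x(G)),\qquad I(h):=\int_0^{\pi/2}\lambda^2h\,e^{\lambda^2h^2/2}\,\Psi(\kappa h)\,dt.$$

We have $I(0)=0$. For $h>0$, the substitution $y=\kappa(t)h$ and (5) give

$$I(h)\le e^{a^2h^2/2}\int_0^\infty e^{y^2/2}\,\Psi(y)\,dy=\frac12e^{a^2h^2/2}.$$

The integral equals $\frac12$ because its integrand is the derivative of $-e^{y^2/2}\,\mathbb P(\xi>y)$.

Thus $I(H_x(G))\le\frac12V^a(G)_x+\frac12\mathbf 1_{x\in A_0(G)}$. We conclude by applying (4) to each of the two terms. □

*Proof of Theorem 2.1.* Let $a_i:=i/(i+1)$, so that $a_i^*=a_{i+1}$. With $U_0=\emptyset$, define

$$b:=\mathbb E\,g(A_0(G)),\qquad N_i:=\mathbb E\,\widehat{g_{U_i}}\big(V^{a_i}(G)\big).$$

Condition on $G_1,\dots,G_i$, and apply Lemma 2.4 to the polymatroid function $g_{U_i}\le g$ with $G'=G_{i+1}$. This gives $N_{i+1}\le\frac12(N_i+b)$. Since $N_0=0$, we obtain $N_j\le b$.

On $A_s(G)$, every coordinate of $V^{a_j}(G)$ is at least $e^{a_j^2s^2/2}-1$. Hence

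$$\big(e^{a_j^2s^2/2}-1\big)\,\mathbb E\,g(A_s(G)|U_j)\le b.$$

We also have $\mathbb E\,g(A_s(G)|U_j)\le b$. Adding the two inequalities gives (3). □

# 3 The distance in dimension $d$

We now prove Theorem 1.4. Throughout this section, $L:=\ln d$ and $d$ is large.

## 3.1 Lower bound: pure states

The idea is to compare two sets of states. An orthonormal basis has value $d$ for $f_W$, while a few small spherical caps have value about $2L/\beta$. Theorem 2.1 forces every polymatroid function to give the caps, on average, almost as much value as the basis.

**Property 3.1.** Let $X$ be a finite set of unit vectors of $\mathbb K^d$ such that every unit vector is within distance $(2d)^{-1/2}$ of $X$. Let $W_x=xx^*$. Then

$$D(W)\ge\big(1-O(L^{-1/3})\big)\frac{\beta d}{2L}.$$

*Proof.* Let $g$ be a polymatroid function satisfying (2) with $D=D(W)$. Identify $\mathbb K^d$ with $\mathbb R^n$, where $n=\beta d$. We use Theorem 2.1 with

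$$j:=\lceil L^{1/3}\rceil,\qquad s:=\frac{j+1}j\sqrt{2\ln(dL)},\qquad r:=s+L^{1/6}+1,\qquad F_x(z):=r-\|z-\sqrt n\,x\|.$$

*The caps have small value.* Every $x\in U_j$ can be written as $x=G_i/\sqrt n+y$, with $i\le j$ and $\|y\|\le r/\sqrt n$. So for every $\eta>0$,

$$xx^*\preccurlyeq\Big(1+\frac1\eta\Big)\sum_{i=1}^j\frac{G_iG_i^*}n+(1+\eta)\frac{r^2}n\,\mathbb 1.$$

The right-hand side is feasible for the minimization in (1). Its expected trace is $(1+1/\eta)j+(1+\eta)r^2/\beta$. Optimizing over $\eta$ gives

$$\mathbb E\,g(U_j)\le\mathbb E f_W(U_j)\le M:=\Big(\sqrt j+\frac r{\sqrt\beta}\Big)^2=\frac{2L}\beta\big(1+O(L^{-1/3})\big).\tag{7}$$

In particular, $\mathbb E\,g(A_0(G))\le M$.

*A basis has large value.* Let $e_1,\dots,e_d$ be a Haar-random orthonormal basis of $\mathbb K^d$, and let $\chi$ have the law of $\|G\|$. We take the basis, $\chi$ and $G_1,\dots,G_j$ to be independent. Each vector $\chi e_i$ is then a standard Gaussian vector of $\mathbb R^n$, independent of $U_j$. Define

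$$T:=\bigcup_{i=1}^dA_s(\chi e_i).$$

We have $\mathbb E(\chi-\sqrt n)^2\le\mathbb E(\chi^2-n)^2/n=2$. So the event $|\chi-\sqrt n|\le L^{1/6}$ has probability at least $1-2L^{-1/3}$.

On this event, choose $x_i\in X$ with $\|x_i-e_i\|\le(2d)^{-1/2}$. Then $\|\chi e_i-\sqrt n\,x_i\|\le L^{1/6}+1$, so $x_i\in T$. Any $\rho$ that dominates all the $x_ix_i^*$ satisfies

$$\mathrm{Tr}\,\rho=\sum_ie_i^*\rho\,e_i\ge\sum_i|e_i^*x_i|^2\ge d\Big(1-\frac1{4d}\Big)^2\ge d-1.$$

Therefore

$$D\cdot\mathbb E\,g(T)\ge\mathbb Ef_W(T)\ge(1-2L^{-1/3})(d-1).\tag{8}$$

*Comparison.* By submodularity, Theorem 2.1 and the choice of $s$,

$$\mathbb E\,g(T)\le\mathbb E\,g(U_j)+\sum_{i=1}^d\mathbb E\,g\big(A_s(\chi e_i)\,\big|\,U_j\big)\le M+d\cdot\frac2{dL}\cdot M=\Big(1+\frac2L\Big)M.$$

Together with (7) and (8), this proves the claim. □

## 3.2 Upper bound: the uniform measurement

Let $Z$ be a standard Gaussian vector of $\mathbb K^d$, now normalized by $\mathbb E\,ZZ^*=\mathbb 1$. We set $h_W(\emptyset):=0$ and

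$$h_W(S):=\mathbb E\max_{x\in S}Z^*W_xZ.$$

This is the coding function of the classical channel obtained by following $W$ with the uniform rank-one measurement. It is submodular, being an average of maxima of nonnegative weights. If $\rho\succcurlyeq W_x$ for all $x\in S$, then $h_W(S)\le\mathbb E\,Z^*\rho Z=\mathrm{Tr}\,\rho$. Hence $h_W\le f_W$.

**Property 3.2.** For every channel on $\mathbb K^d$ and every $S\subseteq X$,

$$h_W(S)\ge\frac{2L-O(\ln L)}{\beta d}\,f_W(S),$$

with an absolute implied constant.

*Proof.* We decode with a threshold rule, in the spirit of Barrett's local model [4]. Diagonalize the effects of an optimal measurement for $S$. This gives unit vectors $u_i\in\mathbb K^d$, weights $\pi_i>0$ and labels $x(i)\in S$ such that

$$\sum_i\pi_iu_iu_i^*=\mathbb 1,\qquad\sum_i\pi_i=d,\qquad f_W(S)=\sum_i\pi_i\,u_i^*W_{x(i)}u_i.$$

Let $\xi_i:=u_i^*Z$, and let $J_i$ be the indicator of $|\xi_i|^2>\tau$. We choose $\tau$ so that $p:=\mathbb EJ_i=L/d$. The usual Gaussian tail estimates give, for large $d$,

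$$\tau=\frac{2L}\beta-O(\ln L),\qquad\mu:=\mathbb E\,J_i|\xi_i|^2\ge\tau p,\qquad\mathbb E\,J_i|\xi_i|^4\le4\tau^2p.$$

Let $Q:=\sum_i\pi_iJ_i$, and read $J_i/Q$ as $0$ when $Q=0$. A maximum is at least a weighted average, so

$$h_W(S)\ge\sum_i\pi_i\,\mathbb E\Big[\frac{J_i}Q\,Z^*W_{x(i)}Z\Big].\tag{9}$$

The component of $Z$ orthogonal to $u_i$ is centered and independent of $\xi_i$, so $\mathbb E[J_i\bar\xi_iZ]=\mu u_i$. Multiply by $W_{x(i)}^{1/2}$ and apply the Cauchy–Schwarz inequality:

$$\mu^2\,u_i^*W_{x(i)}u_i\le\mathbb E\big[J_i|\xi_i|^2Q\big]\cdot\mathbb E\Big[\frac{J_i}Q\,Z^*W_{x(i)}Z\Big].\tag{10}$$

It remains to bound the first factor. Up to a phase, $\xi_i$ and $\xi_l$ are Gaussian vectors of $\mathbb R^\beta$ with correlation $|u_i^*u_l|$. In the Hermite expansion of a covariance, the term of degree $k$ carries the factor $|u_i^*u_l|^k$. Even functions have no term of degree one, so

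$$\mathbb E\big[J_i|\xi_i|^2J_l\big]\le\mu p+|u_i^*u_l|^2\sqrt{4\tau^2p\cdot p}\le\mu\big(p+2|u_i^*u_l|^2\big).$$

Since $\sum_l\pi_l=d$ and $\sum_l\pi_l|u_i^*u_l|^2=1$, we get $\mathbb E[J_i|\xi_i|^2Q]\le\mu(L+2)$. Then (9) and (10) give

$$h_W(S)\ge\frac\mu{L+2}\,f_W(S)\ge\frac\tau d\cdot\frac L{L+2}\,f_W(S).\qquad\square$$

Properties 3.1 and 3.2 together prove Theorem 1.4.

# 4 Several uses of a channel

The channel $W\otimes W'$ has inputs $(x,x')\in X\times X'$ and outputs $W_x\otimes W'_{x'}$.

## 4.1 Supermultiplicativity

*Proof of Theorem 1.5 (1).* The number $1/D(W)$ is the value of a linear program: maximize $t$ subject to $tf_W\le g\le f_W$, over submodular $g$ with $g(\emptyset)=0$. By duality, there are coefficients $p_S,q_S\ge0$ such that

$$\sum_Sp_Sf_W(S)=1,\qquad\sum_Sq_Sf_W(S)=\frac1{D(W)},\qquad\sum_Sp_S\,g(S)\le\sum_Sq_S\,g(S),\tag{11}$$

where the inequality holds for every submodular $g$ with $g(\emptyset)=0$. Take $p',q'$ in the same way for $W'$.

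Tensoring primal solutions and dual solutions of (1) shows that

$$f_{W\otimes W'}(S\times S')=f_W(S)\,f_{W'}(S').$$

Now let $g$ be submodular on $X\times X'$, with $g\le f_{W\otimes W'}\le Dg$. Then $g(S\times S')$ is submodular in each of $S$ and $S'$ separately, and it vanishes when either is empty. Using (11) once in each variable,

$$\frac1D\le\sum_{S,S'}p_Sp'_{S'}\,g(S\times S')\le\sum_{S,S'}q_Sq'_{S'}\,g(S\times S')\le\frac1{D(W)D(W')}.\qquad\square$$

*Proof of Theorem 1.5 (2).* By Property 3.1, there are $d_0\ge2$ and a pure-state channel $W$ on $\mathbb R^{d_0}$ with $D(W)\ge d_0^{1-\epsilon}$. Choose $C$ so that $W$ has at most $d_0^C$ inputs. By item (1), the channels $W^{\otimes m}$ have the required properties with $d=d_0^m$. □

## 4.2 Mixtures of two states

If $\sigma_0$ and $\sigma_1$ commute, then all tensor products of their mixtures commute, and the coding function is submodular for any number of uses [3]. We show that otherwise two uses already break submodularity.

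The proof passes to the enclosing-body radius of [9], whose links with submodularity are studied in [5]. Inequality (12) below is a special case of a result reported in [7], namely that sublinear diversities which are submodular are Minkowski linear. We include a direct proof of this case.

*Proof of Theorem 1.5 (3).* Let $\sigma:=(\sigma_0+\sigma_1)/2$ and $\Delta:=(\sigma_1-\sigma_0)/2$. By restricting to the support of $\sigma$, we may assume $\sigma\succ0$. The mixtures are the states $\sigma+t\Delta$ with $|t|\le1$.

For a finite set of mixtures, only the two extreme constraints matter in the minimization in (1). So the Helstrom measurement, given by the sign of $\Delta$, is optimal for every such set. Thus $f_W$ is the function of a classical channel, and $D(W)=1$ for every channel $W$ made of mixtures.

By item (1), it suffices to find one such $W$ for which $f_{W\otimes W}$ is not submodular. Suppose that there is none. We will show that $\sigma$ and $\Delta$ commute.

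*Step 1: linearization.* For a finite nonempty set $P$ of Hermitian matrices, let

$$R(P):=\min\{\mathrm{Tr}\,\rho:\rho\succcurlyeq M\ \forall M\in P\}.$$

This function is nondecreasing, positively homogeneous, continuous in the matrices, and invariant under traceless translations. For traceless $M$, we have $R(\{0,M\})=\frac12\|M\|_1$.

Let $\mathcal E$ be the real plane spanned by the traceless matrices $\Delta\otimes\sigma$ and $\sigma\otimes\Delta$. We have

$$(\sigma+\epsilon t\Delta)\otimes(\sigma+\epsilon t'\Delta)=\sigma\otimes\sigma+\epsilon\,(t\,\Delta\otimes\sigma+t'\,\sigma\otimes\Delta)+O(\epsilon^2).$$

So the product states attached to a finite set $P\subset\mathcal E$ have coding value $1+\epsilon R(P)+o(\epsilon)$. Letting $\epsilon\to0$, we see that $R$ satisfies the submodular inequality for any two intersecting finite subsets of $\mathcal E$.

*Step 2: parallelograms.* For $M,N\in\mathcal E$, let $P_k:=\{0,M\}+\{0,N,\dots,kN\}$. For $k\ge1$, the sets $P_k$ and $P_k+N$ have union $P_{k+1}$, and their intersection contains $P_{k-1}+N$. So the sequence $R(P_k)$ is concave.

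Since $R(P_k)\ge\frac k2\|N\|_1$ for all $k$, concavity forces $R(P_1)-R(P_0)\ge\frac12\|N\|_1$. Take $M=A+B$ and $N=A-B$, and translate by $-A$. We obtain

$$R(\{\pm A,\pm B\})\ge\frac12\big(\|A+B\|_1+\|A-B\|_1\big)\qquad\forall A,B\in\mathcal E.\tag{12}$$

*Step 3: signs commute with $\mathcal E$.* Every element of $\mathcal E$ vanishes on $K:=\ker\Delta\otimes\ker\Delta$, so we work on $K^\perp$. Call $A\in\mathcal E$ *regular* if it is invertible on $K^\perp$.

Regular elements are dense in $\mathcal E$. Indeed, let $\delta_i$ be the eigenvalues of $\sigma^{-1/2}\Delta\sigma^{-1/2}$. Then $t\,\Delta\otimes\sigma+t'\,\sigma\otimes\Delta$ is congruent to the diagonal matrix with entries $t\delta_i+t'\delta_l$. For $(t,t')$ outside finitely many lines, its nullity is therefore $\dim K$.

Let $A$ be regular, let $J:=\mathrm{sign}(A)$, and let $B\in\mathcal E$. For small $\epsilon>0$, the matrix $|A|$ dominates both $\pm A$ and $\pm\epsilon B$. By (12),

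$$\|A+\epsilon B\|_1+\|A-\epsilon B\|_1\le2\|A\|_1=\mathrm{Tr}\,J(A+\epsilon B)+\mathrm{Tr}\,J(A-\epsilon B).$$

Since $J$ is unitary, the trace of $J(A+\epsilon B)$ must equal its trace norm. This matrix is then positive semidefinite, hence Hermitian. So $J$ commutes with $A+\epsilon B$, and thus with $B$.

*Step 4: conclusion.* Decompose $K^\perp$ into an orthogonal sum of minimal subspaces invariant under $\mathcal E$, and let $\mathcal H$ be one of them. For regular $A$, Step 3 shows that the eigenspaces of $\mathrm{sign}(A)$ in $\mathcal H$ are invariant. By minimality, $A$ is positive or negative definite on $\mathcal H$. By density, every element of $\mathcal E$ is semidefinite on $\mathcal H$.

Since $\dim\mathcal E=2$, some nonzero element of $\mathcal E$ has zero trace on $\mathcal H$, and it must vanish there. So the restrictions of $\mathcal E$ to $\mathcal H$ span at most a line, and they commute. This holds for every $\mathcal H$, so $\Delta\otimes\sigma$ and $\sigma\otimes\Delta$ commute:

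$$\Delta\sigma\otimes\sigma\Delta=\sigma\Delta\otimes\Delta\sigma.$$

Apply $M\mapsto\mathrm{Tr}(\Delta M)$ to the second factor. Since $\mathrm{Tr}(\Delta\sigma\Delta)>0$, we get $\Delta\sigma=\sigma\Delta$. Then $\sigma_0$ and $\sigma_1$ commute, which is a contradiction. □

# References

[1] M. L. Almeida, S. Pironio, J. Barrett, G. Tóth, and A. Acín. Noise robustness of the nonlocality of entangled quantum states. *Physical Review Letters*, 99:040403, 2007.

[2] A. Badanidiyuru, S. Dobzinski, H. Fu, R. Kleinberg, N. Nisan, and T. Roughgarden. Sketching valuation functions. In *Proceedings of SODA*, 2012.

[3] S. Barman and O. Fawzi. Algorithmic aspects of optimal channel coding. *IEEE Transactions on Information Theory*, 64(2):1038–1045, 2018.

[4] J. Barrett. Nonsequential positive-operator-valued measurements on entangled mixed states do not always violate a Bell inequality. *Physical Review A*, 65:042302, 2002.

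[5] D. Bryant and P. F. Tupper. Submodular and strongly submodular functions and diversities. arXiv:2608.11468, 2026.

[6] J. Edmonds. Submodular functions, matroids, and certain polyhedra. In *Combinatorial Structures and Their Applications*, pages 69–87, 1970.

[7] Euclidean tensor geometry and diversity theory. arXiv:2612.34058, 2026.

[8] O. Fawzi, J. Seif, and D. Szilágyi. Approximation algorithms for classical-quantum channel coding. In *Proceedings of ISIT*, pages 2569–2573, 2019.

[9] P. Fermé. Algorithmic aspects of optimal channel coding. Report, Laboratoire de l'Informatique du Parallélisme, ENS de Lyon.

[10] M. Kotowski and M. Oszmaniec. Pretty-good simulation of all quantum measurements by projective measurements. arXiv:2501.09339, 2025.

[11] L. Lovász. Submodular functions and convexity. In *Mathematical Programming: The State of the Art*, pages 235–257, 1983.

[12] G. L. Nemhauser, L. A. Wolsey, and M. L. Fisher. An analysis of approximations for maximizing submodular set functions I. *Mathematical Programming*, 14:265–294, 1978.

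[13] G. Pisier. Probabilistic methods in the geometry of Banach spaces. In *Probability and Analysis*, Lecture Notes in Mathematics 1206, pages 167–241, 1986.

[14] J. Vondrák. A note on concentration of submodular functions. arXiv:1005.2791, 2010.

[15] M. Weiner. Classical, quantum, and general probabilistic state-discrimination profiles. arXiv:2609.17920, 2026.

[16] H. M. Wiseman, S. J. Jones, and A. C. Doherty. Steering, entanglement, nonlocality, and the Einstein–Podolsky–Rosen paradox. *Physical Review Letters*, 98:140402, 2007.
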